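# The Round Complexity of Cascaded Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cascaded test is an ordered list of items that returns its first defective. We study deterministic schemes that always identify a set of at most $K$ defectives among $N\ge 2K$ items. We determine, up to absolute constant factors, the number of rounds needed when each round has $P$ tests and an adversary may corrupt $e<P/2$ outputs per round. The result covers all such $N,K,P,e$. Without noise and for $K\ge\log(N/K)$, the answer is $\Theta\big(1+K/P+\sqrt{K\log(N/K)/P}\big)$. Apart from the trivial term $K/P$, this is the square root of the number of rounds needed by binary OR tests. We also show that the total number of noiseless tests needed in $r\ge2$ rounds changes behaviour at $K/r\approx\log_2(\log_2(N/K)/r)$. Finally, for large $N$ and $K\ge(1+\varepsilon)\log_2\log_2N$, we convert noiseless non-adaptive cascaded designs into OR designs. The conversion loses only a factor $O_\varepsilon(\log\log K)$ in the number of tests and in the number of defectives.

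## I. Introduction

Group testing, which goes back to Dorfman [1], asks for at most $K$ defective items among $N$ to be found through pooled tests. A standard OR test reports whether its pool contains a defective; see [2] for a survey. Throughout, $\log$ has base 2, $N\ge2K$, and $\ell:=\log(N/K)$.

The value of adaptivity for OR tests is well understood. Counting shows that $K\ell$ tests are necessary, and $O(K\ell)$ tests suffice in two rounds [3]. With $P$ tests per round, the optimal number of rounds is therefore

$$R_{\rm OR}=\Theta(1+K\ell/P).$$

In a single round, the optimal number of tests for $2\le K\le\sqrt N$ lies between $\Omega(K^2\log N/\log K)$ and $O(K^2\log N)$ [2], [4], [5].

Mirza, Karamchandani and Balachandran [6] introduced *cascaded* tests, in which the pool is ordered and its first defective is reported. They showed that $K$ tests are optimal with full adaptivity, and that $\mathrm{poly}(\log\log N)$ non-adaptive tests suffice for constant $K$. They asked how much cascaded tests gain over OR tests for general $K$, and what happens under noise.

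Their non-adaptive feasibility condition is that of Dushnik's *suitable permutations* [7]. Classical results therefore apply to the optimal non-adaptive size $T(N,K)$; see [11] for a summary.

- The Hajnal–Spencer construction gives $T(N,K)=O(K2^K\log\log N)$, and $T(N,3)=(1+o(1))\log\log N$ [8].
- Füredi and Kahn gave $T(N,K)\le\lceil K^2\ln N\rceil$ [9].
- Kierstead [10] proved a lower bound of order $2^K\log\log N$ for $3\le K\le\log\log N-\log\log\log N$, and one of order $K^2\log N/\log K$ for $2\log\log N\le K\le\sqrt N$.

More recently, McMorrow, Karamchandani and Jaggi [12] gave randomized small-error schemes with few rounds, whose number of tests does not depend on $N$. We know of no earlier zero-error analysis between one round and full adaptivity.

Our main result, Theorem 1, gives the optimal number of rounds up to absolute constants. It holds for all $N\ge2K$, any number $P$ of tests per round, and any number $e<P/2$ of corrupted outputs per round. In the noiseless case with $K\ge\ell$, it reads $\Theta(K/P+\sqrt{R_{\rm OR}})$. In this range, ordering the pools gives a quadratic speed-up until the trivial bound $K/P$ is reached, and nothing more.

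The main new tool is Lemma 1. An adversary facing $m$ ordered tests can neutralize half of them by committing $s$ defectives, while keeping a $2^{-O(m/s)}$ fraction of the candidate items.

We also study the total number of noiseless tests. Theorem 3 shows that $r\ge2$ rounds need $\Theta_\varepsilon(K+K\ell/r)$ tests when $K/r\ge(1+\varepsilon)\log(\ell/r)$. It determines the number within a factor $O_\varepsilon(K/r)$ when $3\le K/r\le(1-\varepsilon)\log(\ell/r)$. Theorem 4 treats one round, for large $N$ and $K\ge(1+\varepsilon)\log\log N$. There the cascaded and OR problems are equivalent up to factors $O_\varepsilon(\log\log K)$ in the numbers of tests and defectives.

Section II defines the model and Section III states the main result. Sections IV and V prove its two directions. Section VI treats the total number of tests, Section VII treats non-adaptive designs, and Section VIII lists what remains open.

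## II. Problem Formulation

The item set is $V=\{1,\dots,N\}$, and the unknown defective set $\mathcal K\subseteq V$ has size at most $K$, where $K\ge1$. A test $t$ is an ordered subset of $V$. Its correct output is the first item of $\mathcal K$ in $t$, or $0$ if there is none. Collections of tests may contain repetitions.

A *scheme* is deterministic and works in rounds. It chooses the tests of each round using the outputs of earlier rounds. In each round, an adversary may change up to $e$ outputs arbitrarily. An output that does not belong to its test is read as $0$. The scheme is *feasible* if it always identifies $\mathcal K$.

**Definition 1.** For $P\ge2e+1$, let $R(N,K,P,e)$ be the least worst-case number of rounds of a feasible scheme with at most $P$ tests per round. For $e=0$, let $T_r(N,K)$ be the least worst-case total number of tests of a feasible scheme with at most $r$ rounds. Thus $T_1(N,K)=T(N,K)$.

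Write $f\le_t v$ if $f=v$ or $f$ precedes $v$ in $t$. A test $t$ *exposes $v$ against* a set $F$ if $v\in t$ and no $f\in F\cap t$ satisfies $f\le_t v$. For a given collection of tests, $E(v,F)$ denotes those that expose $v$ against $F$. These are exactly the tests whose correct outputs differ for the defective sets $F$ and $F\cup\{v\}$.

**Example II.1.** Take $t_1=(1,2,3,4,5,6)$, $t_2=(5,3,4,6,2,1)$ and $F=\{2,5\}$. Then $E(1,F)=\{t_1\}$ and $E(3,F)=\emptyset$. The two tests cannot distinguish $\{2,5\}$ from $\{2,3,5\}$.

By [6, Theorem 1], a noiseless non-adaptive design is feasible if and only if

$$E(v,F)\ne\emptyset\quad\text{whenever } v\notin F\text{ and }|F|\le K-1.\tag{1}$$

## III. Optimal Number of Rounds

**Theorem 1.** *Let $N\ge2K$ and $P\ge2e+1$. Put $\ell=\log(N/K)$ and $\lambda=\log(2+\ell/K)$. Then, with absolute implied constants,*

$$R(N,K,P,e)=\Theta\left(1+\frac{K(e+1)}{P}+\min\left\{\sqrt{\frac{K\ell}{P}},\ \frac{K}{\log\big(2+\frac{P}{\lambda+e}\big)}\right\}\right).$$

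If $e=0$ and $K\ge\ell$, the minimum has the order of its first term, since $\sqrt{K\ell/P}\le K/\sqrt P$. For instance, $P=K$ cascaded tests per round then need $\Theta(\sqrt\ell)$ rounds, while OR tests need $\Theta(\ell)$.

The second term governs very large populations. There, parallelism saves only a constant factor until $P$ exceeds $\lambda+e$, and the saving then grows logarithmically.

We start with two simple bounds:

$$K(e+1)/P\le R(N,K,P,e)\le K.\tag{2}$$

For the upper bound, use the adaptive scheme of [6] with repetition. In each round, list all items not yet found, run this test $2e+1$ times, and take the majority output.

For the lower bound, run any feasible scheme with $|\mathcal K|=K$ and no corruption. Each $v\in\mathcal K$ must be reported more than $e$ times, since otherwise the same outputs could arise from $\mathcal K\setminus\{v\}$. This argument also gives $T_r(N,K)\ge K$.

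## IV. Lower Bound

In this section every test is a permutation of $V$. This loses no generality: if the missing items are appended to a test, the new output determines the old one.

### A. Hiding many items behind a few

**Lemma 1.** *Let $\mathcal T$ consist of $m$ permutations, let $\emptyset\ne U\subseteq V$, and let $s\ge1$ be an integer. There are $F,U'\subseteq U$ and $\mathcal T'\subseteq\mathcal T$ with*

$$|F|\le s,\qquad|\mathcal T'|\le m/2,\qquad|U'|\ge2^{-14m/s}|U|,$$

*such that $E(v,F)\subseteq\mathcal T'$ for every $v\in U'$.*

*Proof.* **Case 1: $m\le s$.** Let $F$ consist of the first item of $U$ in each test. Take $U'=U$ and $\mathcal T'=\emptyset$.

**Case 2: $m>s$ and $s\le7$.** For any $f,v\in U$, the sets $E(v,\{f\})$ and $E(f,\{v\})$ are disjoint. Hence $|E(v,\{f\})|\le m/2$ for at least half of the ordered pairs $(f,v)$. Fix $f$ so that this holds for at least half of the items $v$, and put $F=\{f\}$. At least $2^{-m-1}|U|$ of these items have the same set $E(v,F)$. Call this set $\mathcal T'$ and these items $U'$. The size bound follows from $m+1\le14m/s$.

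**Case 3: $m>s\ge8$.** Draw $v,f_1,\dots,f_s$ independently and uniformly from $U$, and put $F=\{f_1,\dots,f_s\}$. In each test, at most one of the $s+1$ draws strictly precedes all the others. By symmetry, the expected size of $E(v,F)$ is at most $m/(s+1)$. By averaging and Markov's inequality, we can fix $F$ so that at least half of the items $v\in U$ satisfy

$$|E(v,F)|\le2m/s\le m/4.$$

Now choose $\mathcal T'$ uniformly among the subcollections of size $\lfloor m/2\rfloor$. For each such $v$, with $a=|E(v,F)|$,

$$\Pr[E(v,F)\subseteq\mathcal T']=\prod_{i=0}^{a-1}\frac{\lfloor m/2\rfloor-i}{m-i}\ge4^{-a}\ge2^{-4m/s}.$$

So some $\mathcal T'$ works for at least $2^{-1-4m/s}|U|\ge2^{-5m/s}|U|$ items. ∎

Case 2 is in the spirit of earlier halving arguments for permutations [10], [15]. The point of Case 3 is that the exponent falls in proportion to $1/s$, with no logarithmic loss.

The next lemma deals with the last few tests. It is a known consequence of the Erdős–Szekeres theorem, and a weak form of the box-covering results in [13], [14].

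**Lemma 2.** *For $m$ permutations and $\emptyset\neq U\subseteq V$, there are $F,U'\subseteq U$ with $|F|\le2$ and $|U'|\ge2^{-2^{m+1}}|U|$ such that $E(v,F)=\emptyset$ for every $v\in U'$. If $m\le2$, one can take $U'=U$.*

*Proof.* For $m\le2$, take the first item of $U$ in each test.

Otherwise, draw $M=2^{2^{m-1}}+1$ independent uniform items of $U$. Each test orders the draws, with ties broken by index. The Erdős–Szekeres theorem says that a sequence of $n^2+1$ distinct numbers has a monotone subsequence of length $n+1$. Arrange the draws according to the first test, and apply the theorem once for each other test. This leaves three draws, one of which lies between the other two in every test.

There are $M(M-1)(M-2)\le2^{2^{m+1}}$ ordered triples of draws. So for independent uniform $f,v,f'\in U$, the item $v$ lies weakly between $f$ and $f'$ in every test with probability at least $2^{-2^{m+1}}$. In that event $E(v,\{f,f'\})=\emptyset$. Fix the best pair $f,f'$. ∎

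### B. The adversary

**Theorem 2.** *Let $N\ge2K$. Suppose a feasible scheme tolerates $e$ corrupted outputs per round and always uses at most $r$ rounds and $T$ tests. Put $\tau=\max\{2,\ e,\ \lfloor\log(\ell/r)\rfloor-2\}$. Then*

$$\frac Kr\le3+\log\Big(1+\frac{T}{r\tau}\Big)+\frac{672\,T}{\ell}.\tag{3}$$

*If $T\le\ell/96$, then also*

$$K\le2r+T/\tau.\tag{4}$$

*Proof.* Put $s=\lceil96T/\ell\rceil$. The adversary keeps a set $G$ of committed defectives and a set $U$ of candidates, which may overlap. Initially $G=\emptyset$ and $U=V$.

Suppose a round has $m$ tests. Let $u\ge0$ be the least integer with $m2^{-u}\le\tau$. The adversary calls all $m$ tests active and proceeds as follows.

1. For $i=0,\dots,u-1$, apply Lemma 1 to $U$ and the active tests, with parameter $s_i=\lceil s2^{-i/2}\rceil$. Add $F$ to $G$, replace $U$ by $U'$, and keep only $\mathcal T'$ active.
2. At most $\tau$ tests are now active. If more than $e$ are, apply Lemma 2 to them and update $G$ and $U$ in the same way.
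3. Answer every test of the round as if the defective set were $G$.

*Consistency.* After Step 2, all but at most $e$ tests of the round expose no item of $U$ against $G$. So for every $S$ with $G\subseteq S\subseteq G\cup U$, at most $e$ answers of the round are wrong. Over time, $G$ only grows and $G\cup U$ only shrinks. Hence every such $S$ is consistent with all rounds so far.

*Growth of $G$.* We have $\sum_{i<u}(s_i-1)\le7(s-1)$. Indeed, the sum is zero if $s=1$, and it is at most $s\sum_{i\ge0}2^{-i/2}<3.42s$ otherwise. So the round adds at most

$$2+u+7(s-1)\tag{5}$$

items to $G$.

*Shrinkage of $U$.* Step 1 decreases $\log|U|$ by at most

$$\sum_{i\ge0}\frac{14\,m2^{-i}}{s2^{-i/2}}\le\frac{48m}{s}.$$

If Step 2 applies Lemma 2 to $m'$ tests, then $m'\le2$ or $m'\le\log(\ell/r)-2$. So it decreases $\log|U|$ by at most $\ell/(2r)$.

*Conclusion.* Play until the scheme stops or a round ends with $|G|\ge K$. At the start of every round played, $G$ is a legal defective set consistent with the history. So at most $r$ rounds are played, and their sizes satisfy $\sum_h m_h\le T$. The total decrease of $\log|U|$ is at most $48T/s+\ell/2\le\ell$, which leaves $|U|\ge K$.

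Suppose the scheme stops with $|G|<K$, and pick $v\in U\setminus G$. Both $G$ and $G\cup\{v\}$ are legal and consistent, contradicting feasibility. Hence $|G|\ge K$, and (5) gives

$$K\le2r+7(s-1)r+\sum_hu_h.$$

If $u_h\ge1$, then $m_h/\tau>2^{u_h-1}\ge u_h$. Thus in all cases $u_h\le m_h/\tau$ and $u_h\le1+\log(1+m_h/\tau)$. The second bound, concavity of the logarithm, and $s-1\le96T/\ell$ give (3). If $T\le\ell/96$, then $s=1$ and the first bound gives (4). ∎

*Proof of the lower bound in Theorem 1.* Apply (3) with $r=R:=R(N,K,P,e)$ and $T=RP$. Since $R\le K$, we have $\lambda\le\tau+4\le3\tau$, and so $\lambda+e\le4\tau$. Therefore

$$\frac KR\le6\log\Big(2+\frac P{\lambda+e}\Big)+\frac{672RP}{\ell}.$$

One of the two terms on the right is at least $K/(2R)$. It follows that

$$R\ge\min\left\{\sqrt{\frac{K\ell}{1344P}},\ \frac K{12\log\big(2+\frac P{\lambda+e}\big)}\right\}.$$

Combine this with (2) and $R\ge1$. ∎

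## V. Feasible Testing Schemes

We build schemes in which every step either finds many defectives or discards most of the candidates.

### A. Filters

**Definition 2.** Fix $e$, and let $j,g\ge1$ be integers. A collection of tests on $U$ is a *$(j,g)$-filter* if the following holds for every $F\subseteq U$ with $|F|\le j$. After deleting any $3je$ or fewer tests, all but at most $2^{-g}|U|+2j$ items of $U$ are exposed against $F$ by more than $e$ remaining tests.

**Claim 1.** *Every set $U$ has $(j,g)$-filters of each of the sizes*

$$\text{(a)}\ \ 240\,j(g+e),\qquad\qquad\text{(b)}\ \ 16\,j2^j\big(\lceil\log(j+g)\rceil+e\big).$$

*Proof Sketch.* Split $U$ into about $j2^g$ nearly equal classes and treat each class as one item. This removes the dependence on $|U|$. For (a) we use random pools, as in the selectors and list-disjunct designs of [3], [16]. For (b) we use the lexicographic orders of [8]. The full proof is in Appendix A.

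### B. The scheme

**Procedure $\mathcal B(j,g)$.** Assume $1\le j\le K$ and start with $U=V$. While $|U|>5K$, run the following loop.

1. Run a $(j,g)$-filter on $U$. The *weight* of an item is the number of tests that report it. Let $F$ be the set of items of weight more than $e$.
2. Make each item of $F$ a group by itself. Pack the other items greedily into disjoint groups of total weight in $(e,2e]$, leaving weight at most $e$ unpacked.
3. If there are at least $j+1$ groups, choose $j+1$ of them. In one further round, test each chosen group $2e+1$ times in a fixed order. Declare the majority outputs defective and remove them from $U$.
4. Otherwise, ignore the tests that reported an item outside $F$. Discard from $U$ every item that more than $e$ remaining tests expose against $F$.

Finally, classify each item left in $U$ by the majority of $2e+1$ individual tests run in the same round.

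When $e=0$, every group is a single known defective, so Step 3 needs no further round.

**Claim 2.** *Procedure $\mathcal B(j,g)$ is feasible, and its loop runs at most $\lfloor K/(j+1)\rfloor+\lceil\ell/g\rceil$ times.*

*Proof.* A group has weight more than $e$, so some uncorrupted test reported one of its items. Every group therefore contains a defective. Step 3 thus finds $j+1$ new defectives, and it occurs at most $\lfloor K/(j+1)\rfloor$ times.

In Step 4, each remaining test reported $0$ or an item of $F$. If it exposes a defective against $F$, its output was corrupted. So no defective is discarded.

Also in Step 4, we have $|F|\le j$, and at most $2je+e\le3je$ tests are ignored. The new candidate set $U'$ therefore has size at most $2^{-g}|U|+2j$. This gives

$$|U'|-4j\le2^{-g}(|U|-4j).$$

After $\lceil\ell/g\rceil$ executions of Step 4, we have $|U|\le4j+2^{-\ell}N\le5K$. ∎

*Proof of the upper bound in Theorem 1.* Both sizes in Claim 1 are at least $(j+1)(2e+1)$. So if either is at most $P$, each pass through the loop takes at most two rounds. The final step handles $\lfloor P/(2e+1)\rfloor$ items per round. Hence

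$$R\le\frac{2K}j+\frac{2\ell}g+\frac{20K(e+1)}P+3.\tag{6}$$

For the first term of the minimum, put $y=960\big(1+K(e+1)/P+\sqrt{K\ell/P}\big)$. If $y\ge K$, then $R\le y$ by (2). Otherwise, take $j=\lceil K/y\rceil\le2K/y$ and $g=\lceil\ell/y\rceil$. Then

$$240j(g+e)\le480\left(\frac{K\ell}{y^2}+\frac{K(e+1)}y\right)\le P,$$

and (6) gives $R=O(y)$.

For the second term, (2) suffices if $P<64(\lambda+e)$. Otherwise, take

$$j=\min\Big\{K,\Big\lfloor\tfrac16\log\tfrac P{\lambda+e}\Big\rfloor\Big\},\qquad g=j\lceil\ell/K\rceil.$$

Since $j+g\le j(2+\ell/K)$, we have $\lceil\log(j+g)\rceil\le2j\lambda$. Filter (b) thus has size at most $32j^22^j(\lambda+e)\le64^j(\lambda+e)\le P$. As $\ell/g\le K/j$, inequality (6) gives the required bound. ∎

## VI. Optimal Number of Tests

We now fix the number of rounds and count all tests, with no noise.

**Theorem 3.** *Let $N\ge2K$ and $0<\varepsilon<1$.*

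*(a) For all $r\ge2$, we have $T_r(N,K)=O(K+K\ell/r)$. If also $K/r\ge(1+\varepsilon)\log(\ell/r)$, then*

$$T_r(N,K)=\Theta_\varepsilon(K+K\ell/r).$$

*(b) There are $c_\varepsilon,C>0$ such that, if $3\le K/r\le(1-\varepsilon)\log(\ell/r)$, then*

$$c_\varepsilon\,r\,2^{K/r}\log(\ell/r)\le T_r(N,K)\le C\,K\,2^{K/r}\log(\ell/r).$$

*(c) If $K\le2r$, then $T_r(N,K)=K$. For fixed $K,r$ with $2r<K\le3r$, as $N\to\infty$,*

$$T_r(N,K)=(K-2r+o(1))\log\log N.$$

*Proof Sketch.* The lower bounds follow from (3) and (4). The upper bounds come from Procedure $\mathcal B$, or from running non-adaptive designs one after another. The full proof is in Appendix B.

OR tests need $\Theta(K\ell)$ tests for every $r\ge2$. In the range of the matching bounds in (a), cascaded tests therefore save a factor $\Theta_\varepsilon(\min\{r,\ell\})$.

Two further consequences are worth noting. By (4) and part (c), a number of tests independent of $N$ is possible exactly when $r\ge K/2$. By (2), (3) and part (a), the number of rounds needed to reach $O(K)$ tests is $\Theta(\min\{K,\ell\})$. In contrast, $O(\log^*K)$ rounds suffice when a constant error probability is allowed [12].

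## VII. Non-Adaptive Setting

An OR design assigns to each item $v$ the set $A_v$ of tests containing it. It is *$d$-disjunct* if no $A_v$ is contained in the union of $d$ others. Let $D(N,d)$ be the least number of tests in a $d$-disjunct design on $N$ items.

Condition (1) gives the well-known bound $T(N,K)\le D(N,K-1)$. We prove an approximate converse.

**Theorem 4.** *For every $\varepsilon>0$ there are $c>0$ and $N_0$ such that, if $N\ge N_0$ and $(1+\varepsilon)\log\log N\le K\le N/2$, then*

$$T(N,K)\ge\frac{c}{\log\log K}\;D\Big(N,\Big\lfloor\frac{cK}{\log\log K}\Big\rfloor\Big).$$

*Proof Sketch.* For each item $v$, greedily enlarge a set $F_v$ until no single item precedes $v$ in a sizeable fraction of $A_v:=E(v,F_v)$. In every test of $A_v\cap A_w$, one of $v,w$ precedes the other, so these intersections are small. A counting argument shows that, for many items, $A_v$ can shrink only by a factor $O_\varepsilon(\log K)$ during this process. This limits the loss to $O_\varepsilon(\log\log K)$. The full proof is in Appendix C.

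The known bounds for the two models have gaps of up to a factor $\log K$. Theorem 4 links these gaps. For example, if $D(N,d)=\Omega(d^2\log N)$ for the value of $d$ in the theorem, then $T(N,K)=\Omega_\varepsilon\big(K^2\log N/(\log\log K)^3\big)$.

## VIII. Discussion

Theorem 1 gives the order of the zero-error round complexity for all $N\ge2K$, with or without adversarial noise. We have not optimized its constants, and the filters are shown to exist by a probabilistic argument.

Some questions about the total number of tests remain. Theorem 3 does not give matching bounds in the window $K/r=(1+o(1))\log(\ell/r)$. Its part (b) leaves a factor $K/r$, which for $r=1$ is the classical gap between [8] and [10]. The order of $T(N,K)$ for general $K$ is also still open, and Theorem 4 ties it to the corresponding problem for disjunct designs. It would be interesting to remove the factors $\log\log K$ from that theorem.

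## Appendix A: Proof of Claim 1

We use the Chernoff bound $\Pr[X\le\mu/2]\le\exp(-\mu/8)$, valid for a binomial variable $X$ of mean at least $\mu$. Classes below may be empty.

**(a)** Split $U$ into $n=j2^{g+1}$ classes, each of size at most $|U|/n+1$. Form $m=240j(g+e)$ independent tests. Each includes every class independently with probability $p=1/(2j)$, and lists its items in any order.

Let $A,B$ be disjoint sets of $j$ classes each. A test includes no class of $A$ and some class of $B$ with probability

$$(1-p)^j\big(1-(1-p)^j\big)\ge\tfrac12\big(1-\exp(-\tfrac12)\big)>\tfrac16.$$

The number of pairs $(A,B)$ is at most $(3n/j)^{2j}<\exp(5jg)\le\exp(m/48)$. By the Chernoff and union bounds, we can fix the tests so that every pair has more than $m/12\ge4je$ such tests.

Given $F$, choose a set $A$ of $j$ classes whose union contains $F$, and delete at most $3je$ tests. Call a class outside $A$ *bad* if at most $e$ remaining tests include it and avoid $A$. If $j$ bad classes formed a set $B$, the pair $(A,B)$ would have had at most $3je+je$ tests, a contradiction.

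So all items outside at most $2j$ classes are exposed more than $e$ times. Those classes contain at most $2j(|U|/n+1)=2^{-g}|U|+2j$ items.

**(b)** Put $b=g+\lceil\log j\rceil\le g+j$. Split $U$ into $2^b$ classes of size at most $2^{-b}|U|+1$, labelled by $x\in\{0,1\}^b$. For $z\in\{0,1\}^b$, let $t_z$ list the classes in increasing lexicographic order of $x\oplus z$, with any order inside each class. Class $x$ precedes class $x'$ in $t_z$ exactly when $z$ agrees with $x$ at the first coordinate where $x$ and $x'$ differ.

Draw $m=16j2^j(\lceil\log(j+g)\rceil+e)$ independent uniform vectors $z$. The number of ways to prescribe the values of between $1$ and $j$ coordinates is at most

$$(2b)^j<\exp\big(2j\log(j+g)\big)\le\exp(m2^{-j}/8).$$

Each vector meets a given prescription with probability at least $2^{-j}$. So we can fix the vectors such that every prescription is met more than $m2^{-j}/2\ge3je+e$ times.

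Let $v$ lie in a class that does not meet $F$. Prescribing at most $j$ coordinates of $z$ puts this class before all classes that meet $F$. Hence $v$ is exposed by more than $e$ tests after any $3je$ deletions. The classes meeting $F$ contain at most $j(2^{-b}|U|+1)\le2^{-g}|U|+j$ items. ∎

## Appendix B: Proof of Theorem 3

Write $k=K/r$, $x=\ell/r$ and $T=T_r(N,K)$. We use two constructions.

First, let $a,a'\ge1$ be integers with $a+a'\le r$ and $a'\le K$. Take

$$j=\lfloor K/a'\rfloor,\qquad g=\lceil\ell/a\rceil.\tag{7}$$

By Claim 2, Procedure $\mathcal B(j,g)$ with $e=0$ uses at most $(a'-1)+a$ filter rounds, followed by one round of at most $5K$ tests. So it uses at most $r$ rounds.

Second, if $r'\le r$ and the integers $1\le\kappa_i\le K$ satisfy $\kappa_1+\dots+\kappa_{r'}\ge K$, then

$$T\le\sum_{i=1}^{r'}T(N,\kappa_i).\tag{8}$$

To see this, run in round $i$ an optimal design for $(N,\kappa_i)$, with the defectives already found deleted. Let $F$ be the set of items it reports. Suppose $|F|<\kappa_i$ and some undiscovered defective $v$ lies outside $F$. By (1), some test exposes $v$ against $F$. That test reports an item outside $F$, a contradiction. So the round finds at least $\kappa_i$ new defectives, or all that remain.

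**(a)** If $r\ge K$, then $T=K$. Otherwise, use (7) with $a=a'=\lfloor r/2\rfloor$ and filter (a). This gives

$$T\le2a\cdot240\,\frac Ka\Big(\frac\ell a+1\Big)+5K=O(K+Kx).$$

For the lower bound, $T\ge K$ suffices when $x$ is bounded in terms of $\varepsilon$. So assume that $x$, and hence $k\ge(1+\varepsilon)\log x$, is large. Write $T=\delta Kx=\delta k\ell$. We may assume $\delta\le1$. By (3),

$$k\le3+\log(1+kx)+672\delta k\le3+\log(1+k)+\frac k{1+\varepsilon}+672\delta k.$$

For large $k$, this forces $672\delta\ge\varepsilon/(2+2\varepsilon)$.

**(b)** Here $x\ge8$ and $\tau\ge\frac25\log x$. If $T>\ell/96=rx/96$, the lower bound follows from $2^k\log x\le x^{1-\varepsilon}\log x=O_\varepsilon(x)$.

Otherwise, (4) and $k\ge3$ give $T/(r\tau)\ge1$. Then (3) gives $k\le10+\log(2T/(r\tau))$, that is, $T\ge2^{k-11}r\tau$.

For the upper bound, suppose first that $r\ge k$. Use (7) with $a=\lfloor r/k\rfloor$ and $a'=r-a$. Then $j\le k^2/(k-1)\le k+2$ and $g\le2kx+1$. Since $k\le\log x$, filter (b) has size $O(k2^k\log x)$. So $T=O(K2^k\log x)$.

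If $r<k$, use (8) with every $\kappa_i=\lceil k\rceil$, together with the bound $T(N,\kappa)=O(\kappa2^\kappa\log\log N)$ from [8]. In this case $\log N=rx+\log(rk)\le x^2$, and again $T=O(K2^k\log x)$.

**(c)** We have $T(N,1)=1$ and $T(N,2)=2$ by [6]. So (8) gives $T=K$ when $K\le2r$.

For $2r<K\le3r$, take $K-2r$ of the $\kappa_i$ equal to $3$ and the other $3r-K$ equal to $2$. Since $T(N,3)=(1+o(1))\log\log N$ by [8], this gives the upper bound. In particular, $T\le\ell/96$ for large $N$. Then (4) gives $T\ge(K-2r)\tau$, where $\tau=\log\log N-O(1)$. ∎

## Appendix C: Proof of Theorem 4

Take an optimal design $\mathcal T$ consisting of $T=T(N,K)$ permutations. We assume that $N$, and hence $K$, is large in terms of $\varepsilon$. By [9], $T\le K^2\log N$. If $T>N/4$, individual testing gives $D(N,d)\le N<4T$ and we are done. So assume $T\le N/4$.

Put $\eta=\varepsilon/(1+\varepsilon)$, so that $\log\log N\le(1-\eta)K$. Define

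$$s=\Big\lfloor\frac{\eta K}5\Big\rfloor,\qquad b=\max\Big\{1,\Big\lfloor\frac{\log N}{8\log K}\Big\rfloor\Big\},\qquad L=\Big\lceil\log\frac{32K^2\log K}{s^2}\Big\rceil.$$

Then $\log N/(16\log K)\le b\le\log N$ and $L=O_\varepsilon(\log\log K)$. Also $L<s$, and

$$2T/s\le2^Lsb.\tag{9}$$

**Step 1: most items stay exposed in many tests.** This step adapts the own-subset counting used in lower bounds such as [5], [10].

Say that $v$ *owns* a nonempty $Q\subseteq\mathcal T$ if every other item precedes $v$ in fewer than half of the tests of $Q$. Each $Q$ has at most one owner. Call $v$ *ordinary* if it owns no set of size at most $b$.

There are at most $N/4$ nonempty sets $Q$ of size at most $b$. For $b=1$, this is the assumption $T\le N/4$. For $b\ge2$, their number is at most

$$\big(3K^2\log N/b\big)^b\le(48K^2\log K)^b\le K^{4b}\le\sqrt N.$$

So at least $3N/4$ items are ordinary. We claim that

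$$|E(v,F)|>sb\quad\text{if $v$ is ordinary, $v\notin F$ and }|F|\le2s.\tag{10}$$

Suppose not. While $|E(v,F)|\ge b$, choose $b$ of its tests. Since $v$ does not own them, adding one suitable item to $F$ removes at least $b/2$ tests from $E(v,F)$. After at most $2s$ additions, fewer than $b$ tests remain. Each further addition can remove at least half of the rest, so at most $\log b+1$ more make $E(v,F)$ empty. The final size of $F$ is at most

$$4s+\log b+1\le(1-\eta/5)K+1\le K-1.$$

This contradicts (1), and proves (10).

**Step 2: a starting set.** Choose a uniform set $S$ of $s+1$ items and a uniform $v\in S$. The expected size of $E(v,S\setminus\{v\})$ is $T/(s+1)$. By Markov's inequality, at least half of all items $v$ have a set $F_v\not\ni v$ of size $s$ with $|E(v,F_v)|\le2T/s$. At least $N/4$ of these items are ordinary, and we keep only those.

**Step 3: greedy pruning.** Fix a kept item $v$. While some $w\ne v$ precedes $v$ in at least an $L/s$ fraction of $E(v,F_v)$, add $w$ to $F_v$. After $s$ additions, (9) would give

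$$|E(v,F_v)|\le(1-L/s)^s\,2^Lsb\le sb,$$

contrary to (10). So the process stops earlier. Its final set $A_v=E(v,F_v)$ satisfies $sb<|A_v|\le2^Lsb$. Moreover, every $w\ne v$ precedes $v$ in fewer than $(L/s)|A_v|$ tests of $A_v$.

**Step 4: the OR design.** The sizes $|A_v|$ fall into $L$ dyadic ranges, so one range contains at least $N/(4L)$ kept items. Let $v,w$ be distinct items in this range. Each test of $A_v\cap A_w$ puts one of them before the other. Hence

$$|A_v\cap A_w|<\frac Ls\big(|A_v|+|A_w|\big)\le\frac{3L}s|A_v|.$$

These sets therefore form a $d$-disjunct design with $T$ tests, where $d=\lfloor s/(3L)\rfloor$.

Finally, split the $N$ items into $4L$ nearly equal groups, and give each group its own copy of this design. The result is still $d$-disjunct, so $D(N,d)\le4LT$. Since $L=O_\varepsilon(\log\log K)$, $s=\Omega_\varepsilon(K)$, and $D$ is nondecreasing in $d$, the theorem follows. ∎
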